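# A THRESHOLDED RELU UNIT SURVIVES EVERY DRIFT SCHEDULE UP TO AN EXPLICIT LEARNING RATE: SHARP THRESHOLD AND EXPONENTIAL LIFETIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU unit that learns its threshold while its teacher drifts can end up active on almost no input. Recent work proved that, in the large-dimension equations, this dormancy does not occur below some learning rate. That guaranteed rate is less than $7\times10^{-5}$ and vanishes with the drift speed, while numerical work placed the true limit near $0.554$. We prove that the numerical limit is the exact threshold. At every rate up to an explicit constant, $0.5539\ldots$ for the usual cutoff, the unit stays active forever, at every drift speed and even when the speed varies arbitrarily in time. At every larger rate below $2$, fast enough drift makes it dormant. The same formula is sharp for every stricter cutoff, and it increases to $2/\pi$. Strictly below the threshold, stochastic gradient descent itself keeps the unit active for a number of steps exponential in the dimension. The proof constructs one trapping region for all drift schedules and can be checked by hand.

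## 1 INTRODUCTION

Networks trained on changing targets accumulate dormant units, which respond to almost no input and so almost stop learning (Sokar et al., 2023; Dohare et al., 2024). Lowering the learning rate is an obvious defence. It is most useful if a safe rate can be chosen without knowing how fast the target will move.

Anonymous (2027) introduced a model in which this can be settled: one ReLU unit with a learned threshold, following a teacher that diffuses on the sphere at speed $\delta$. Their Proposition A.14 shows, with the help of interval arithmetic, that the limiting equations never reach dormancy at rates $\eta<\eta_{\rm low}(\delta)$. The rate their proof supplies satisfies
$$\eta_{\rm low}(\delta)\le\min\Big\{0.0324\,\delta^2,\ \frac{\delta}{1.3\times10^5+1.45\times10^4\,\delta}\Big\}<7\times10^{-5}.$$
It therefore certifies no single rate for all speeds. Their computed boundary, in contrast, stays above $0.554$. A list of resting states cannot close this gap, because a trajectory may cross the cutoff on its way to an active state.

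Question 1: what is the largest learning rate that is safe at every drift speed? Question 2: can a teacher that alternates between slow and fast motion cause dormancy at a smaller rate? Question 3: does the guarantee hold for the algorithm in finite dimension?

We make three contributions. (1) We determine the threshold exactly, for the cutoff of Anonymous (2027) and every stricter one (Theorem 2). The guaranteed range of rates grows by a factor of more than $8000$ at every speed. (2) We prove that the threshold is unchanged when the speed is an arbitrary function of time, and deduce the exact worst-case activity at rates between $0.554$ and $2/\pi$ (Corollary 3). (3) We show that in dimension $d$ the unit survives for $e^{\Omega(d)}$ steps below the threshold, even if an adversary chooses the size of each move of the teacher. Above the threshold, fast drift makes it dormant in $O(d)$ steps (Theorem 4). Section 4 states the results, Section 5 compares them with reported experiments, and Appendix A proves them.

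## 2 RELATED WORK

Questions 1 and 2 come from the theory of online learning under drift and are related to step-size thresholds for ReLU units. Question 3 concerns how long a deterministic limit remains informative.

**Dormancy under drift.** Order-parameter equations for moving teachers go back to Biehl & Schwarze (1993), and Straat et al. (2022) treat ReLU networks without thresholds. The closest work is Anonymous (2027), to whom the model, the equations and the definition of dormancy are due. So is the function that turns out to be the threshold. It appears in their equation (33) as the rate at which a fully misaligned unit is stationary. They prove that it tends to $2/\pi$, and observe numerically that it increases and bounds the dormancy boundary from below. Our contribution is the proof that it governs whole trajectories. Their proposition also gives convergence to a fixed point for $\eta<\eta_{\rm low}$, a conclusion we do not extend.

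**Step-size thresholds for ReLU units.** Vardi et al. (2021) study gradient descent on a single neuron with a bias. Ahn et al. (2023) find a sharp step size for learning a threshold in a simplified network, and Hofmann (2026) gives the exact step size at which a scalar two-factor ReLU model can first become inactive. Chen et al. (2023) study attraction to silent subnetworks by gradient noise. These results concern fixed targets.

**From limiting equations to the algorithm.** Goldt et al. (2019) and Ben Arous et al. (2022) justify order-parameter equations over bounded intervals of learning time, which here means $O(d)$ steps. To reach exponential times we use the exponential drift method of Hajek (1982). Zhao et al. (2026) prove an exponentially long confinement for a different failure of plasticity, in which two active units without thresholds fail to separate.

## 3 PRELIMINARIES

### 3.1 Online learning of a drifting teacher

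The unit has weights $w\in\mathbb R^d$ and threshold $\theta$, and the teacher is a unit vector $B$. For a fresh input $\xi\sim\mathcal N(0,I_d)$ put
$$x=w\cdot\xi,\quad y=B\cdot\xi,\quad \sigma=(x-\theta)^+,\quad \tau=y^+,\quad \chi=(\tau-\sigma)\mathbb 1\{x>\theta\}.$$
One step is a gradient update followed by a move of the teacher:
$$w\leftarrow w+\tfrac\eta d\chi\xi,\qquad \theta\leftarrow\theta-\tfrac\eta d\chi, \tag{1}$$
$$B\leftarrow(1-\beta)B+\sqrt{\beta(2-\beta)}\,z. \tag{2}$$
Here $z$ is a fresh uniform unit vector orthogonal to $B$, and $\beta\in[0,1]$. Drift at speed $\delta$ means $\beta=\delta/d$.

The order parameters are $Q=\|w\|^2$, $R=w\cdot B$ and $\theta$, with values in $\mathcal D=\{Q>0,\ R^2\le Q\}$. In the learning time $\alpha$, the number of steps divided by $d$, their limiting equations are
$$\frac{dQ}{d\alpha}=2\eta\,\mathbb E[\chi x]+\eta^2\mathbb E[\chi^2],\qquad \frac{dR}{d\alpha}=\eta\,\mathbb E[\chi y]-\delta R,\qquad \frac{d\theta}{d\alpha}=-\eta\,\mathbb E[\chi]. \tag{3}$$

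### 3.2 The truncated Gaussian

Let $\varphi$, $\Phi$ and $\bar\Phi$ be the standard Gaussian density, distribution function and tail. A standard Gaussian $u$ conditioned on $u>m$ has mean $h$, mean excess $a$ and variance $V$ given by
$$h(m)=\varphi(m)/\bar\Phi(m),\qquad a=h-m>0,\qquad V=1-ha>0.$$
We also write $\omega=V/a^2$, $j=1/\omega-1$ and $q=a/h$, and use the constants $c=\varphi(0)$ and $P=\pi-1$.

## 4 METHODOLOGY

### 4.1 Problem formulation

**Definition 1 (dormancy, schedule).** The margin is $m=\theta/\sqrt Q$, and the activity is $\bar\Phi(m)$. The unit enters dormancy when $m$ reaches a cutoff $m_\star$. A drift schedule is a locally integrable function $\delta(\alpha)\ge0$, used in place of the constant $\delta$ in (3).

Anonymous (2027) take $m_\star=2$, an activity of $2.3\%$. As in that work, trajectories start from the trained state $(Q,R,\theta)=(1,1,0)$.

### 4.2 The critical learning rate

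Define
$$\eta_\flat(m)=\frac{2V(m)}{V(m)+(\pi-1)\,a(m)^2}=\frac{2}{\pi+(\pi-1)\,j(m)}. \tag{4}$$
By Lemma A.1 this function is strictly increasing, with limit $2/\pi$.

**Theorem 2 (sharp threshold).**

*(a) Let $m_\star\ge2$ and $0<\eta\le\eta_\flat(m_\star)$. For every drift schedule, the solution of (3) exists for all time, is bounded, and satisfies $m(\alpha)<m_\star$ for all $\alpha\ge0$.*

*(b) Let $m_\star>0$ and $\eta_\flat(m_\star)<\eta<2$. There are finite $\delta_0$ and $\alpha_0$ such that $m(\alpha_0)>m_\star$ under every schedule with $\delta(\cdot)\ge\delta_0$.*

**Corollary 3 (the boundary and the worst-case activity).** *For $m_\star\ge2$ let $\eta_c(\delta)$ be the infimum of the rates at which the unit enters at constant speed $\delta$. Then*
$$\inf_{\delta>0}\eta_c(\delta)=\lim_{\delta\to\infty}\eta_c(\delta)=\eta_\flat(m_\star).$$
*The infimum of the activity over all schedules and all times is $\bar\Phi(\eta_\flat^{-1}(\eta))$ for $\eta_\flat(2)\le\eta<2/\pi$, and zero for $2/\pi\le\eta<2$.*

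### 4.3 Why no schedule does worse than fast drift

Under very fast drift the overlap vanishes and (3) becomes a planar system. Above $\eta_\flat(m_\star)$ that system has no resting state below the cutoff, which forces entry.

The difficulty lies in part (a). Alignment with the teacher lowers the margin at first, but it can also enlarge the error and so lengthen the weights. A teacher might exploit this by pausing until the weights are long and then moving away.

Two estimates exclude this. First, alignment cannot build up faster than the output of the unit responds: on the active inputs, the mean $\zeta$ of $y$ and the mean $p$ of $\sigma$ always satisfy $\zeta(\zeta-p)<1$. Second, under that constraint we construct a curve in the plane of weight length and threshold that the flow crosses inward at every permitted alignment. Drift only shrinks $R$, so it cannot break either constraint.

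### 4.4 How long a finite unit survives

**Theorem 4 (finite dimension).** *Let $m_\star\ge2$, and run (1)–(2) from $w=B$, $\theta=0$.*

*(a) Let $0<\eta<\eta_\flat(m_\star)$. There are $c_1>0$ and $d_0$, depending only on $\eta$ and $m_\star$, with the following property. For $d\ge d_0$, and for any rule that chooses each $\beta\in[0,1]$ from the history so far,*
$$\Pr\big(\text{entry within }e^{c_1d}\text{ steps}\big)\le e^{-c_1d}.$$

*(b) Let $\eta_\flat(m_\star)<\eta<2$, take $\delta_0,\alpha_0$ from Theorem 2(b), and let $\beta=\delta/d$ for a fixed $\delta\ge\delta_0$. Then the unit enters within $\lceil\alpha_0d\rceil$ steps with probability $1-O(1/d)$.*

Part (a) includes abrupt task switches, since $\beta=1$ replaces the teacher by a random orthogonal one.

## 5 COMPARISON WITH REPORTED EXPERIMENTS

We ran no simulations. Formula (4) gives $0.5540$, $0.5702$ and $0.5827$, to four decimals, at cutoffs $2$, $2.5$ and $3$.

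For $m_\star=2$, Anonymous (2027) compute the boundary values $0.629$, $0.5597$ and $0.5562$ at speeds $0.3$, $1.2$ and $3$. These decrease toward $\eta_\flat(2)$, in agreement with Corollary 3. For $m_\star=2.5$ their scan, which has a finite horizon, finds no entry below $\eta=0.70$. Theorem 2 shows that with enough time and fast enough drift, entry occurs at every rate between $0.571$ and $0.70$.

## 6 CONCLUSION

One explicit learning rate separates a unit that survives every drift schedule from a unit that fast drift makes dormant. In finite dimension it separates exponential from linear lifetimes. The results concern an isolated unit with a fixed output weight and a constant rate. They leave open the exact boundary at intermediate speeds, and whether every trajectory below the threshold converges when the speed is constant.

## REPRODUCIBILITY STATEMENT

Besides $\pi$, the proofs use only the tabulated Gaussian values listed in Appendix A.1.

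## REFERENCES

K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, and Y. Zhang. Learning threshold neurons via edge of stability. *NeurIPS*, 2023.

Anonymous. A thresholded ReLU unit with fixed output weight goes dormant under target drift: Phase diagram and entry time. Under review at *ICLR*, 2027.

G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*, 2022.

M. Biehl and H. Schwarze. Learning drifting concepts with neural networks. *J. Phys. A*, 26:2651–2665, 1993.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

J. del Castillo. The singly truncated normal distribution: A non-steep exponential family. *Ann. Inst. Statist. Math.*, 46:57–66, 1994.

S. Dohare, J. F. Hernandez-Garcia, Q. Lan, P. Rahman, A. R. Mahmood, and R. S. Sutton. Loss of plasticity in deep continual learning. *Nature*, 632:768–774, 2024.

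S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14:502–525, 1982.

T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory*, 4:69–72, 1958.

M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24:130–132, 1953.

G. Sokar, R. Agarwal, P. S. Castro, and U. Evci. The dormant neuron phenomenon in deep reinforcement learning. *ICML*, 2023.

M. Straat, F. Abadi, Z. Kan, C. Göpfert, B. Hammer, and M. Biehl. Supervised learning in the presence of concept drift: A modelling framework. *Neural Comput. Appl.*, 34:101–118, 2022.

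G. Vardi, G. Yehudai, and O. Shamir. Learning a single neuron with bias using gradient descent. *NeurIPS*, 2021.

R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, and T. Che. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

## A PROOFS

Appendix A.1 treats the truncated Gaussian, and Appendix A.2 rewrites the equations on the active inputs. Appendix A.3 builds the trapping region. Appendix A.4 proves Theorem 2 and Corollary 3, and Appendix A.5 proves Theorem 4.

### A.1 Monotonicity and numerical values

A prime denotes $d/dm$. The definitions give
$$h'=ha,\qquad a'=-V=-\omega a^2,\qquad V'=-ha^2(1-\omega),\qquad \omega'=2a\omega^2-h(1-\omega),$$
$$a(1+mh)=h-mV,\qquad \omega q=\frac V{1-V}. \tag{5}$$
We use the rounded values $c=0.39894$, $\varphi(1)=0.24197$, $\Phi(1)=0.84134$, $\bar\Phi(\frac12)=0.30854$, and the following.

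| $m$ | $h$ | $a$ | $V$ | $\omega$ |
|---|---|---|---|---|
| $1/2$ | $1.14108$ | $0.64108$ | $0.26848$ | $0.6533$ |
| $2$ | $2.37322$ | $0.37322$ | $0.11428$ | $0.8204$ |

The first statement of the next lemma is classical (see Sampford, 1953; del Castillo, 1994). We include its short proof.

**Lemma A.1 (monotonicity).** *On $\mathbb R$ the function $\omega$ increases strictly to $1$, and so $a,V,j,q$ all decrease. On $[\frac12,\infty)$ the function $j/a^2$ increases. In particular,*
$$\begin{aligned}&V<0.27,\quad\omega>0.65,\quad q<0.57&&(m\ge\tfrac12),\\ &a<0.374,\quad V<0.1145,\quad j<0.22,\quad\omega q<0.13&&(m\ge2).\end{aligned} \tag{6}$$

*Proof.* Given $u>m>0$, the variable $m(u-m)$ has density proportional to $e^{-t-t^2/(2m^2)}$ on $t>0$. Hence $a\to0$ and $\omega\to1$ as $m\to\infty$. Wherever $\omega\ge1$ we have $\omega'>0$, so such a value would contradict the limit. Thus $\omega<1$.

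At a zero of $\omega'$ we have $\omega''=-2V\omega^2-ha(1-\omega)<0$. If $\omega'\le0$ at some point, then $\omega$ decreases from there on, which again contradicts the limit. So $\omega'>0$, and (6) follows from the table.

Put $H=h(1-\omega)-2a\omega^3$, so that $\omega'=2a\omega^2(1-\omega)-H$. Differentiation gives
$$H'=(h+a+4a\omega^2)H-2a^2\omega^3(1-\omega)(4\omega-1).$$
On $[\frac12,\infty)$ we therefore have $H'<0$ whenever $H\le0$. One nonpositive value would keep $H$ eventually below a negative constant, whereas $H>-2a\to0$. Hence $H>0$, and
$$\frac{j'}j=-\frac{\omega'}{\omega(1-\omega)}>-2a\omega=\frac{2a'}a.\qquad\square$$

### A.2 The equations on the active inputs

Write $r=\sqrt Q$, $u=x/r$, $\rho=R/r$ and $s=\sqrt{1-\rho^2}$. Then $y=\rho u+sZ$ with $Z$ an independent standard Gaussian. Let $\langle\cdot\rangle$ be expectation given $u>m$, and put
$$p=\langle\sigma\rangle=ra,\quad \zeta=\langle y\rangle=\rho h,\quad \mu=\langle\tau\rangle,\quad \Delta=\mu-c,\quad e=\mu-p,\quad \kappa=\langle\tau u\rangle-\mu h.$$

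The bivariate normal density $\varphi_2$ satisfies $\partial_\rho\varphi_2=\partial_u\partial_y\varphi_2$ (Price, 1958). Integration by parts gives
$$\partial_\rho\mu=h\,\Phi(\rho m/s),\qquad \partial_\rho\langle\tau^2\rangle=2h\,\mathbb E(\rho m+sZ)^+,\qquad \partial_\rho\langle\tau(u-m)\rangle=\langle\mathbb 1\{y>0\}\rangle. \tag{7}$$
Let $f$ be the vector field (3) with $\delta=0$. It is a smooth function of $r,m,\rho$ and these three moments. Their derivatives in $\rho$ and in $m$ are locally bounded up to $|\rho|=1$, so $f$ is locally Lipschitz on $\mathcal D$.

A dot denotes the derivative along $f$, divided by the positive factor $\eta\bar\Phi(m)$. Since $\langle\chi u\rangle=he+\kappa-rV$, and $\langle\chi Z\rangle=s\langle\mathbb 1\{y>0\}\rangle$ by Gaussian integration by parts,
$$\dot\theta=-e,\qquad \dot r=he+\kappa-rV+\frac{\eta\langle\chi^2\rangle}{2r},\qquad r\dot m=-e-m\dot r, \tag{8}$$
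$$r\dot\rho=s^2\langle\mathbb 1\{y>0\}\rangle-\frac{\eta\rho\langle\chi^2\rangle}{2r}. \tag{9}$$
Drift adds $-\delta\rho$ to $d\rho/d\alpha$ and nothing to the equations for $r,\theta,m$. Using $\tau=\chi+\sigma$ on the active inputs, we also have
$$(Q+\theta^2)^{\textstyle\cdot}=2\langle\chi\sigma\rangle+\eta\langle\chi^2\rangle=\langle\tau^2\rangle-\langle\sigma^2\rangle-(1-\eta)\langle\chi^2\rangle. \tag{10}$$

**Lemma A.2 (what alignment adds).** *For $\rho\in[0,1]$ we have $\Delta\ge0$, $\langle\tau^2\rangle\ge\frac12$ and $0\le\kappa\le\rho V$. If also $m>0$, then with $T=\max\{1,\rho m\}$,*
$$\Delta\ge\rho h/2,\qquad \langle\tau^2\rangle-\tfrac12\le(T+1.09)\,\Delta.$$

*Proof.* At $\rho=0$ we have $\mu=c$ and $\langle\tau^2\rangle=\frac12$, so (7) gives the lower bounds on $\Delta$ and $\langle\tau^2\rangle$. The function $u\mapsto\mathbb E[\tau\mid u]$ is nondecreasing and $\rho$-Lipschitz. Its conditional covariance with $u$, which is $\kappa$, therefore lies in $[0,\rho V]$.

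For the last bound put $\lambda=T+1.09$ and $\psi(t)=\mathbb E(t+Z)^+=t\Phi(t)+\varphi(t)$. For $t\ge0$ and $0<s\le1$ we have $\mathbb E(t+sZ)^+\le\psi(t)$ and $\Phi(t/s)\ge\Phi(t)$. Integrating (7) with $\lambda$ fixed gives
$$\langle\tau^2\rangle-\tfrac12-\lambda\Delta\le\frac hm\,I(\rho m),\qquad I(t)=\int_0^t(2\psi-\lambda\Phi).$$
The ratio $\psi(t)/\Phi(t)=a(-t)$ increases, so the integrand changes sign at most once, from negative to positive. It thus suffices to show $I(T)\le0$. From $\psi'=\Phi$ and $(t\psi+\Phi)'=2\psi$,
$$I(T)=cT+\Phi(T)-\tfrac12-1.09\,(\psi(T)-c).$$
At $T=1$ this is less than $0.741-0.745$. Its derivative $c+\varphi(T)-1.09\,\Phi(T)$ is negative for $T\ge1$. $\square$

**The flux through a curve.** For a real number $L$ set $k=h+L/(2r)$ and $\Xi=2r(\dot r+k\dot\theta)$. At a fixed state and fixed $L$, the flux $\Xi$ is affine in $\eta$ with slope
$$\langle\chi^2\rangle=\langle\tau^2\rangle-2p\mu-2r\kappa+(1+\omega)p^2.$$
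Substituting this in (8), and using $\frac12-c^2=Pc^2$, gives
$$\Xi=\Xi_0+\eta\big(\langle\tau^2\rangle-\tfrac12\big)-(2\eta p+L)\Delta+2(1-\eta)r\kappa, \tag{11}$$
$$\Xi_0=\eta\big[(p-c)^2+Pc^2\big]-(2-\eta)\omega p^2+L(p-c). \tag{12}$$
Here $\Xi_0$ is the flux at $\rho=0$. For $m>0$, $\rho\in[0,1]$ and $\eta\le1$, Lemma A.2 gives $r\kappa\le2\omega qp\,\Delta$, and hence
$$\Xi\le\Xi_0+\Lambda\Delta,\qquad \Lambda=\eta(T+1.09)+4(1-\eta)\omega qp-2\eta p-L. \tag{13}$$
Finally, (4) is equivalent to the identity
$$\eta P-(2-\eta)\omega=2\omega\big(\eta/\eta_\flat(m)-1\big). \tag{14}$$

### A.3 The trapping region

The region has four faces. The first two work at every learning rate.

**Lemma A.3 (the norm floor).** *For every $\eta>0$ and $m_\star$ there is $r_0\in(0,1)$ such that $\dot r>0$ whenever $r\le r_0$, $m\le m_\star$ and $\rho\in[0,1]$.*

*Proof.* The conditional variance of $\tau$ is continuous and positive in $(m,\rho)$, and tends to $Pc^2$ uniformly in $\rho$ as $m\to-\infty$. It is therefore at least some $\nu>0$ on this range. Hence $\langle\chi^2\rangle\ge\nu-2r\kappa\ge\nu-2r$. Also $\langle\chi u\rangle=h\mu+\kappa-r\ge-r$. So $2r\dot r\ge\eta(\nu-2r)-2r^2$, which is positive for small $r$. $\square$

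Let $\bar\zeta(p)=\frac12\big(p+\sqrt{p^2+4}\big)$, the positive root of $\zeta(\zeta-p)=1$. Its derivative lies in $(0,1)$, and $\bar\zeta(c)<1.22$.

**Lemma A.4 (the alignment face).** *If $\rho\in[0,1]$ and $\zeta=\bar\zeta(p)$, then $\dot\zeta<0<\dot p$.*

*Proof.* Here $h\ge\zeta>1>h(0)$, so $m>0$. Since $\tau\ge y$, we have $e\ge\zeta-p=1/\zeta$. Also $rV=\omega ap<a\zeta\le ah<1$. By (8),
$$\dot r\ge h/\zeta-rV>0.$$
Thus $\dot m<0$ and $\dot p=a\dot r-rV\dot m>0$. By (9), (5) and $1+\zeta p=\zeta^2$,
$$\begin{aligned}r\dot\zeta&=hr\dot\rho-\zeta a(e+m\dot r)\\ &\le h-\frac{\zeta^2}h-a(1+mh)+\zeta p\,mV=\zeta^2\Big(mV-\frac1h\Big).\end{aligned}$$
This is negative because $mhV<h^2a^2<1$. $\square$

**Construction of the norm wall.** For the rest of this subsection fix $m_\star\ge2$ and $\eta=(1-\varepsilon)\eta_\flat(m_\star)$ with $0\le\varepsilon<1$. Define $m_1\in(\frac12,m_\star]$ by
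$$a(m_1)^2=(1+0.13\,\varepsilon)\,a(m_\star)^2.$$
Write $a_1,V_1,\omega_1,j_1$ for values at $m_1$, and $\eta_1=\eta_\flat(m_1)$. By Lemma A.1, the values $j_1$ and $V_1$ exceed those at $m_\star$ by at most the factor $1+0.13\,\varepsilon$. With (4) and (6) this gives
$$j_1<\tfrac14,\qquad \omega_1>\tfrac45,\qquad V_1<0.13,\qquad \frac2\pi>\eta_1\ge\frac{\eta_\flat(m_\star)}{1+0.13\,\varepsilon}\ge\eta. \tag{15}$$
The last inequality is strict if $\varepsilon>0$.

On $[\frac12,\infty)$ define $\bar r(m)$ by $\bar r(m_1)=c/a_1$ and
$$(\ln\bar r)'=-\frac k{1+mk},\qquad k=h+\frac L{2\bar r},\qquad L=\begin{cases}3.8\,c\,\eta_1,&m<m_1,\\ 2,&m>m_1.\end{cases} \tag{16}$$
The logarithmic derivative lies in $(-2,0)$, so the solution exists on this whole interval. For $m\le\frac12$ continue the wall as a circle, keeping $\bar r(m)^2(1+m^2)$ constant.

For $m\ge\frac12$, (5) gives
$$\frac k{1+mk}\ge\frac h{1+mh}\ge a>-\frac{a'}a,$$
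so $\bar r/a$ decreases. On the wall $r=\bar r(m)$, the ratio $X=p/c$ therefore satisfies
$$X\ge(a/a_1)^2\ge1\quad(\tfrac12\le m\le m_1),\qquad X\le(a/a_1)^2\le1\quad(m\ge m_1). \tag{17}$$

**Lemma A.5 (the norm wall).** *Suppose $r=\bar r(m)$, $m\le m_\star$, $\rho\in[0,1]$ and $\zeta\le\bar\zeta(p)$. If $\rho>0$ or $\varepsilon>0$, then $(\ln r-\ln\bar r(m))^{\textstyle\cdot}<0$. At the corners $m=\frac12$ and $m=m_1$ this holds with either one-sided slope of $\ln\bar r$.*

*Proof.* On the two pieces defined by (16), the derivative in question is $\Xi/(2r^2(1+mk))$. We show that at the rate $\eta_1$ the quantities in (13) satisfy $\Xi_0\le0$ and $\Lambda<0$. Then $\Xi\le0$ at that rate, strictly if $\rho>0$. Lowering the rate to $\eta$ subtracts $(\eta_1-\eta)\langle\chi^2\rangle\ge0$, which is positive if $\rho=0$ and $\varepsilon>0$. Throughout we use $(2-\eta_1)\omega_1=\eta_1P$, from (14).

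*Step 1: $\Xi_0\le0$ on $[\frac12,m_1]$.* Put $Y=X-1\ge0$. Lemma A.1 and (17) give
$$\omega\le\omega_1,\qquad j\le j_1X,\qquad V\le V_1X\le0.13X. \tag{18}$$
By (12),
$$\frac{\Xi_0}{\eta_1c^2}=Y^2+3.8Y+P-P\,\frac\omega{\omega_1}X^2.$$
Suppose first that $X\le3$. We have
$$\frac{\omega_1}\omega=\frac{1+j}{1+j_1}\le1+(1-\omega_1)Y\le1+\frac Y5.$$
Since $P>2.14$,
$$(Y^2+3.8Y+P)\Big(1+\frac Y5\Big)-P(1+Y)^2\le Y\,(0.2Y^2-0.38Y-0.052).$$
The last quadratic is convex and negative at $Y=0$ and $Y=2$. So $\Xi_0\le0$.

Suppose next that $X\ge3$. Then
$$\frac\omega{\omega_1}\ge\omega\Big(1+\frac jX\Big)=\omega+\frac{1-\omega}X\ge0.65+\frac{0.35}X.$$
Consequently
$$P\frac\omega{\omega_1}X^2\ge1.39X^2+0.74X\ge X^2+1.8X>Y^2+3.8Y+P.$$

*Step 2: $\Lambda<0$ on $[\frac12,m_1]$.* Put $K=4(1-\eta_1)/\eta_1=2(\pi-2)+2Pj_1$. By (15) and (18),
$$Kc<1.35,\qquad K\omega\le K\omega_1=2(\pi-2)+2(1-\omega_1)<2.69.$$
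We have $\Lambda/\eta_1=T+K\omega qp+1.09-5.8c-2cY$, and $5.8c>2.31$. It is thus enough to prove
$$T+K\omega qp\le1.22+2cY. \tag{19}$$

If $T=\rho m$, then $T=(1-q)\zeta$, and $\zeta\le\bar\zeta(p)\le1.22+cY$. The left side of (19) is at most
$$(1-q)(1.22+cY)+2.69\,qc\,(1+Y)\le1.22+(1+1.69q)\,cY,$$
because $2.69c<1.22$. Since $q<0.57$, this proves (19).

If $T=1$, then by (5) it suffices to show
$$1.35\,X\,\frac V{1-V}\le0.22+2c(X-1).$$
For $1\le X\le2$, (18) bounds the left side by the convex function $0.1755X^2/(1-0.13X)$. Its endpoint values are below $0.21$ and $0.95$, while the right side is affine with endpoint values $0.22$ and more than $1.01$. For $X\ge2$, the bound $V<0.27$ makes the left side at most $X/2$. This is below the right side at $X=2$ and has smaller slope.

*Step 3: the piece $[m_1,m_\star]$.* Here $p\le c$, $\omega\ge\omega_1$, $V<0.13$ and $L=2$. By (12),
$$\Xi_0\le(c-p)\big[\eta_1\big(c-p+P(c+p)\big)-2\big]\le(c-p)(2Pc-2)\le0.$$
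Moreover $T\le\bar\zeta(c)<1.22$, $\omega q<0.15$ and $\eta_1<0.64$. So
$$\Lambda<0.64\cdot2.31+4\cdot0.15\,c-2<0.$$

*Step 4: the circle.* By (17) and (6), $\bar r(\frac12)\ge c\,a(\frac12)/a_1^2>1.6$. On the circle with $m\le\frac12$, the unconditional second moment of the output is
$$\mathbb E[\sigma^2]=(Q+\theta^2)\,S(m),\qquad S(m)=\frac{\mathbb E[((u-m)^+)^2]}{1+m^2}=\bar\Phi(m)-\frac{m\varphi(m)}{1+m^2}.$$
Since $S'=-2\varphi/(1+m^2)^2<0$, this moment is smallest at $m=\frac12$. There it equals $\bar r^2\bar\Phi\,(a^2+V)>1.6^2\cdot0.2>\frac12$. As $\mathbb E[\tau^2\mathbb 1\{u>m\}]\le\frac12$, we get $\langle\sigma^2\rangle>\langle\tau^2\rangle$. By (10), $Q+\theta^2$ decreases. On this piece $\ln r-\ln\bar r(m)$ is $\frac12\ln(Q+\theta^2)$ plus a constant, which completes the proof. $\square$

**Lemma A.6 (the cutoff face).** *Suppose $m=m_\star$, $r\le\bar r(m_\star)$ and $\rho\in[0,1]$. If $\rho>0$ or $\varepsilon>0$, then $\dot m<0$.*

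*Proof.* Take $k=-1/m$, that is, $L=-2r(h+1/m)<-2p/q$. Then $\dot m=-m\,\Xi/(2r^2)$. Since $2\eta p+L<0$, equation (11) and Lemma A.2 give $\Xi\ge\Xi_0$, strictly if $\rho>0$.

By (17), $p\le c/(1+0.13\,\varepsilon)$, so $c-p\ge0.13\,\varepsilon p$. Equations (12) and (14) now give
$$\Xi_0\ge\big[\eta P-(2-\eta)\omega\big]p^2+\frac{0.26\,\varepsilon p^2}q=\frac{2\varepsilon p^2}q\,(0.13-\omega q).$$
By (6) this is nonnegative, and it is positive if $\varepsilon>0$. $\square$

### A.4 The sharp threshold

*Proof of Theorem 2(a).* Put $\bar R=r\bar\zeta(p)/h$, a smooth positive function of $(Q,\theta)$, and
$$F_1=m-m_\star,\qquad F_2=\ln r-\ln\bar r(m),\qquad F_3=r_0-r,\qquad F_4=R-\bar R.$$
Note that $F_4=(r/h)(\zeta-\bar\zeta(p))$. All four functions are negative at the trained state, where $\bar r(0)>1.6$ and $\zeta=p$.

By (9), $d\rho/d\alpha\le0$ at $\rho=1$. Also $d\rho/d\alpha\ge-(C+\delta(\alpha))\rho$ while $\rho\ge0$ and the state is in a compact set. The solution therefore exists locally in $\mathcal D$ and keeps $0<\rho\le1$.

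Suppose some $F_i$ reaches zero, and consider the first time this happens. The hypotheses of the corresponding lemma among A.3–A.6 hold at that time. So the derivative of $F_i$ along $f$ is negative there, and by continuity it is negative nearby, on both sides of a corner. Drift does not affect $F_1,F_2,F_3$, and it adds $-\delta R\le0$ to the derivative of $F_4$. Hence $F_i$ is strictly decreasing just before it reaches zero from below, a contradiction.

The solution thus stays in the compact subset of $\mathcal D$ where all $F_i\le0$. It exists for all time, and $F_1<0$ throughout. $\square$

*Proof of Theorem 2(b).* Consider the planar system for $(r,\theta)$ obtained by setting $R=0$, started at $(1,0)$. Suppose it never leaves the convex set $\mathcal C=\{r>0,\ \theta\le m_\star r\}$.

Lemma A.3 keeps $r\ge r_0$. By (10) at $\rho=0$,
$$(Q+\theta^2)^{\textstyle\cdot}=\tfrac\eta2+2(1-\eta)cp-(2-\eta)(1+\omega)p^2,$$
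which is negative for large $p$ because $\eta<2$. Now $p^2=(Q+\theta^2)\,a^2/(1+m^2)$, and $a^2/(1+m^2)$ is bounded away from zero on $(-\infty,m_\star]$. The trajectory therefore stays in a compact subset of $\mathcal C$.

By the Poincaré–Bendixson theorem, its limit set contains an equilibrium or is a closed orbit, and a closed orbit encloses an equilibrium. In both cases $\mathcal C$ contains an equilibrium. But $\dot\theta=0$ forces $p=c$, and then (12) and (14) give
$$2r\dot r=2\omega c^2\big(\eta/\eta_\flat(m)-1\big)>0\qquad(m\le m_\star).$$
This contradiction shows that the planar trajectory has $m>m_\star$ at some finite time $\alpha_0$.

In the full system $R\ge0$, and $\mathbb E[\chi y]=\mathbb E[\tau^2\mathbb 1\{u>m\}]-R\bar\Phi(m)\le\frac12$. If $\delta(\cdot)\ge\delta_0$, then
$$R(\alpha)\le e^{-\delta_0\alpha}+\frac\eta{2\delta_0},$$
and the integral of this bound over $[0,\alpha_0]$ is $O(1/\delta_0)$. On a compact neighbourhood of the planar trajectory, the two vector fields for $(r,\theta)$ differ by at most $CR$. By Grönwall's inequality, for large $\delta_0$ the full solution stays within $O(1/\delta_0)$ of the planar one up to time $\alpha_0$. Hence $m(\alpha_0)>m_\star$. $\square$

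*Proof of Corollary 3.* Part (a) gives $\eta_c(\delta)\ge\eta_\flat(m_\star)$, and part (b) gives $\limsup_{\delta\to\infty}\eta_c(\delta)\le\eta_\flat(m_\star)$. For $\eta_\flat(2)\le\eta<2/\pi$, apply (a) with the cutoff $\eta_\flat^{-1}(\eta)$ and (b) with every smaller positive cutoff. For $2/\pi\le\eta<2$, part (b) applies to every cutoff. $\square$

### A.5 Finite dimension

*Proof of Theorem 4(a).* Here $\varepsilon>0$, so Lemmas A.3–A.6 are strict also at $\rho=0$. All constants depend only on $\eta$ and $m_\star$.

*A smooth region with slack.* For small $\iota>0$, replace the Lipschitz function $\ln\bar r$ in $F_2$ by its convolution with a smooth probability density supported on $[-\iota,\iota]$. Add the constraint $F_5=-R-\iota$. Let $\Omega$ be the compact subset of $\mathcal D$ where all five functions are nonpositive.

For small enough $\iota$ we have $\nabla F_i\cdot f<0$ on $\Omega\cap\{F_i=0\}$ for each $i$. Otherwise, take counterexamples with $\iota\to0$ and pass to a limit point. It lies on the corresponding face of the original region and has $R\ge0$. Along a subsequence, the smoothed slopes converge to a convex combination of the one-sided slopes of $\ln\bar r$, and $\nabla F_2\cdot f$ is affine in the slope. For $i\le4$ this contradicts Lemmas A.3–A.6. For $i=5$ it contradicts $\mathbb E[\chi y]=\frac12\bar\Phi(m)>0$ at $R=0$.

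Fix such an $\iota$, small enough that every $F_i$ is still negative at the trained state. By compactness there is $b>0$ such that:

- $\nabla F_i\cdot f\le-2b$ on $\Omega\cap\{F_i\ge-2b\}$;
- every $F_i$ is at most $-2b$ at the trained state;
- $\iota\ge2b$, and $\bar R\ge2b$ on $\Omega$.

Put $W_i=e^{\lambda dF_i}$, with $\lambda>0$ to be chosen small. We treat (1) and (2) as separate half-steps, each started in $\Omega$. A tilde marks the value after the half-step, and expectations are conditional on the past.

*The gradient half-step.* Let $\Gamma$ be one plus the squared length of the projection of $\xi$ on a plane containing $w$ and $B$. For fixed $\gamma>0$, the event
$$A=\{\|\xi\|^2\le2d,\ \Gamma\le\gamma d\}$$
fails with probability at most $e^{-c_2d}$ for large $d$, by chi-square tail bounds. The increment of $(Q,R,\theta)$ is
$$\frac1d\Big(2\eta\chi x+\eta^2\chi^2\frac{\|\xi\|^2}d,\ \ \eta\chi y,\ \ -\eta\chi\Big).$$
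Its mean is $f/d+O(d^{-2})$, because $\chi$ depends only on the projection. On $A$ its length is at most $C\Gamma/d\le C\gamma$. Choose $\gamma$ so small that on $A$ the step stays in a fixed compact neighbourhood of $\Omega$ within $\{Q>0\}$ and changes each $F_i$ by at most $b$.

Let $U=d(\tilde F_i-F_i)\mathbb 1_A$. Taylor's formula gives $|U|\le C\Gamma$ and $\mathbb EU=\nabla F_i\cdot f+O(1/d)$. Since $\Gamma$ has an exponential moment,
$$\mathbb Ee^{\lambda U}\le1+\lambda\,\mathbb EU+C'\lambda^2$$
for small $\lambda$. If $F_i\ge-2b$, this is at most $1$ once $\lambda\le b/C'$ and $d$ is large. If $F_i<-2b$, then $\tilde F_i<-b$ on $A$. In both cases
$$\mathbb E[\tilde W_i\mathbb 1_A]\le W_i+e^{-\lambda bd}. \tag{20}$$

*The teacher half-step.* Only $F_4$ and $F_5$ change. With $N=\sqrt{\beta(2-\beta)}\,w\cdot z$, they satisfy
$$\tilde F_i\le(1-\beta)F_i-2b\beta\pm N.$$
The even moments of a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ are at most those of $\mathcal N(0,1/(d-1))$. Hence
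$$\mathbb Ee^{\pm\lambda dN}\le\exp\Big(\frac{\lambda^2d^2\beta Q}{d-1}\Big)\le e^{\lambda d\beta b},$$
provided $2\lambda\max_\Omega Q\le b$. By convexity of the exponential, for every $\beta\in[0,1]$,
$$\mathbb E\tilde W_i\le e^{\lambda d[(1-\beta)F_i-\beta b]}\le W_i+e^{-\lambda bd}. \tag{21}$$

*Summation.* Stop the process at the first half-step after which some $F_i\ge0$, and set $\sum_iW_i$ to zero from the first failure of $A$ onward. By (20) and (21), the expectation of this sum after $n$ steps is at most $5(2n+1)e^{-\lambda bd}$. If the unit has entered and $A$ never failed before stopping, the sum is at least $1$. Therefore
$$\Pr(\text{entry within }n\text{ steps})\le5(2n+1)e^{-\lambda bd}+ne^{-c_2d}.$$
The claim follows with $c_1=\frac13\min\{\lambda b,c_2\}$. $\square$

*Proof of Theorem 4(b).* The solution of (3) has $m(\alpha_0)>m_\star$. Take a compact neighbourhood in $\mathcal D$ of its path up to time $\alpha_0$, and stop the process when it leaves this set. There, with $\beta=\delta/d$, one full step changes $(Q,R,\theta)$ by an increment whose conditional mean is $1/d$ times the right side of (3), up to $O(d^{-2})$. Its conditional second moment is $O(d^{-2})$.

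By Doob's inequality, for any fixed $\gamma>0$ the martingale part stays below $\gamma$ for $\lceil\alpha_0d\rceil$ steps with probability $1-O(1/d)$. On that event, the discrete Grönwall inequality keeps the stopped process within $C(\gamma+1/d)$ of the solution. For small $\gamma$ and large $d$ the process is therefore not stopped, and its margin exceeds $m_\star$ at step $\lceil\alpha_0d\rceil$. $\square$
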